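\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{ko}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[tm]{Remark}
\newtheorem{ex}[tm]{Example}
\numberwithin{equation}{section}

\newcommand{\wtd}{\widetilde}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Optimal Scalar Product for the Rotation of Eigenspaces of Matrix Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask in which scalar product the rotation of eigenspaces of a positive definite matrix pair $(H,M)$ should be measured under relative perturbations of both matrices. The answer is the geometric mean $H\#M$. If the tolerances for $H$ and $M$ are equal and keep the spectral gap open, it minimizes the worst-case change of the spectral projection among all scalar products. In the geometric mean of the perturbed pair, the rotation is below $\pi/4$ whenever the perturbation is too small to close the gap, however the two parts of the spectrum interlace. Up to a factor, no other energy scalar product has this property. We also prove a $\sin\Theta$ theorem for all unitarily invariant norms which needs only disjoint spectra. No dimension-free result of this kind holds in any of the products $\alpha H+\beta M$: for a fixed gap, the worst-case rotation in the $M$-product under a small relative perturbation $\eta$ of an $n\times n$ matrix $M$ is $\min\{\pi^{-1}\eta\log n,\pi/2\}+o(1)$.
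\end{abstract}
\maketitle

\section{Introduction and motivation}

We study the rotation of spectral subspaces of a positive definite Hermitian pair $(H,M)$ when both matrices are perturbed in the relative sense. Split the eigenvalues in any way into two groups, and suppose that eigenvalues from different groups differ at least by a factor $\gamma>1$. Let $(\wtd H,\wtd M)$ be a second positive definite pair, and let $\kappa$ be the product of the spectral condition numbers of the pairs $(\wtd H,H)$ and $(\wtd M,M)$. Perturbations of size $\kappa$ are unable to close the gap exactly when $\kappa<\gamma$. Under this assumption alone we prove that the corresponding spectral subspaces satisfy
\begin{equation}\label{eq:I1}
\|\tan\Theta_{\wtd H\#\wtd M}(\cX_1,\wtd\cX_1)\|_2\le\Big(\frac{\kappa}{\gamma}\Big)^{1/4}.
\end{equation}
Here $H\#M=M(M^{-1}H)^{1/2}$ is the geometric mean, and the subscript names the scalar product in which the angles are taken.

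Our starting point is the work of Grubi\v{s}i\'{c}, Truhar and Veseli\'{c} \cite{GTV}. They argue that such rotations should be measured in a matrix dependent scalar product, and they prove a $\sin\Theta$ theorem in the $M$-product. Two questions remain from their analysis. The first is the choice of the scalar product. Following \cite{HL}, they ask in \cite[Remark 4.1]{GTV} which of the energy norms $\alpha H+\beta M$ is optimal, and leave this open. The second concerns the position of the spectra. Their theorem requires one group of eigenvalues to lie entirely below the other, and they remove this dichotomy only for the Frobenius norm.

Later work treats indefinite $H$ in the $M$-product \cite{GTM,MTK}, double angle estimates \cite{GMT} and regular Hermitian pairs \cite{BLMT}. In \cite{BLMT}, too, disjoint spectra suffice for the Frobenius norm, while the other unitarily invariant norms need a dichotomy. If only $H$ is perturbed, Li's bound for the structured Sylvester equation \cite{Li2} covers all disjoint spectra. It does not cover the equation which arises from a perturbation of $M$.

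It turns out that the two questions have a common answer, which lies outside the family $\alpha H+\beta M$. We call $M\,w(M^{-1}H)$, with $w$ a positive function, an \emph{energy scalar product}. Our results are the following.

\begin{enumerate}
\item \emph{Optimality.} Fix the pair, the splitting, and equal relative tolerances for $H$ and $M$ which keep the gap open. Then $H\#M$ minimizes the worst-case change of the spectral projection among all scalar products, in every unitarily invariant norm (Theorem \ref{tm:opt}).
\item \emph{No dichotomy is needed.} The estimate \eqref{eq:I1} holds (Theorem \ref{tm:tan}), and so does a $\sin\Theta$ theorem for all unitarily invariant norms and all disjoint spectra (Theorem \ref{tm:sin}). Both have the best constant. Together they determine the worst-case rotation for all $\kappa<\gamma$ up to an absolute factor (Corollary \ref{ko:worst}).
\item \emph{Uniqueness.} Up to a factor, the geometric mean is the only energy scalar product in which $\kappa<\gamma$ keeps the rotation at most $\pi/4$ (Theorem \ref{tm:unique}).
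\item \emph{Failure of the usual norms.} For any fixed gap and sufficiently large dimension, arbitrarily small perturbations can rotate an eigenspace by almost $\pi/2$ in all the products $\alpha H+\beta M$ at once (Corollary \ref{ko:fail}). So the dichotomy in \cite{GTV} cannot simply be dropped. We find the exact asymptotics of this effect in the $M$-product (Theorem \ref{tm:log}). Among weights with $w$ and $\lambda/w$ nondecreasing, we characterize those which avoid it (Theorem \ref{tm:class}).
\end{enumerate}

Let us indicate where the tools come from. The Fourier method for Sylvester equations is due to Bhatia, Davis and McIntosh \cite{BDM}. The conversion of relative perturbations into structured Sylvester equations goes back to Li \cite{Li1,Li2}. Angle bounds from the sign of an indefinite form appear in \cite{DK,GKMV}. Integration of the angle along a path, and a model built on even and odd harmonics, are used in \cite{MS}. The contrast between the interior and the ends of a scale of Hilbert norms is familiar from the square root problem \cite{Kato,Mc}, and a related logarithm occurs for the Cholesky factorization \cite{EM}.

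The proof of \eqref{eq:I1} explains the role of the geometric mean. We obtain two weighted estimates from two rational functions with opposite signs on the spectrum. Each weight is useless when the spectra interlace, but their geometric mean is controlled by $\lambda^{1/2}$.

\section{Notations, definitions and the general setting}

All pairs consist of Hermitian positive definite $n\times n$ matrices. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for any unitarily invariant norm, extended to smaller matrices by padding with zeros. A tilde marks the quantities which belong to $(\wtd H,\wtd M)$.

\subsection{Diagonalization and energy scalar products}
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Hx=\lambda Mx$, let $\Lambda=\diag(\lambda_i)$, and put $G=H\#M$. We normalize the eigenvector matrix $X$ by
\begin{equation}\label{eq:diag}
X^*HX=\Lambda^{1/2},\qquad X^*MX=\Lambda^{-1/2},\qquad X^*GX=I.
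\end{equation}
A \emph{splitting} is a partition of $\{1,\dots,n\}$ into nonempty sets $I_1,I_2$, which need not be intervals. It defines blocks $X_j,\Lambda_j,\wtd X_j,\wtd\Lambda_j$ and subspaces $\cX_j=\Ran X_j$, $\wtd\cX_j=\Ran\wtd X_j$. We denote by $P$ the projection onto $\cX_1$ along $\cX_2$.

For $w:(0,\infty)\to(0,\infty)$ set $G_w=M\,w(M^{-1}H)$, so that $X^*G_wX=\Lambda^{-1/2}w(\Lambda)$. The weights $\alpha\lambda+\beta$ and $\lambda^{1/2}$ give $\alpha H+\beta M$ and $G$. Exchanging $H$ and $M$ inverts the eigenvalues, keeps the eigenspaces, and replaces $w$ by $w^\flat(\lambda)=\lambda w(1/\lambda)$. The geometric mean is monotone in both arguments \cite{KA}, so
\begin{equation}\label{eq:mono}
\wtd H\ge c_HH,\quad \wtd M\ge c_MM\qquad\Longrightarrow\qquad \wtd G\ge(c_Hc_M)^{1/2}G.
\end{equation}

\subsection{Measuring perturbations and gaps}
As in \cite{GTV}, let
\[
\eta_H=\|H^{-1/2}(H-\wtd H)H^{-1/2}\|_2,\qquad \Psi_H=\|H^{-1/2}(H-\wtd H)\wtd H^{-1/2}\|.
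\]
Let $\kappa_H$ be the ratio of the largest to the smallest eigenvalue of $H^{-1}\wtd H$. If $\eta_H<1$, then $\kappa_H\le(1+\eta_H)/(1-\eta_H)$. We define $\eta_M,\Psi_M,\kappa_M$ in the same way and put $\kappa=\kappa_H\kappa_M$. The gap, the mixed gap and an auxiliary function are
\[
\gamma=\min_{i\in I_2,\,j\in I_1}\max\Big\{\frac{\lambda_i}{\lambda_j},\frac{\lambda_j}{\lambda_i}\Big\},\qquad
\widehat\gamma=\min_{i\in I_2,\,j\in I_1}\max\Big\{\frac{\wtd\lambda_i}{\lambda_j},\frac{\lambda_j}{\wtd\lambda_i}\Big\},\qquad
\omega(x)=x^{1/4}-x^{-1/4}.
\]
Multiplying $\wtd H$ and $\wtd M$ by positive numbers changes neither $\kappa$, nor $\wtd\cX_j$, nor the angles in $\wtd G$. When only these quantities matter we may therefore assume
\begin{equation}\label{eq:scale}
e^{-a}H\le\wtd H\le e^aH,\qquad e^{-b}M\le\wtd M\le e^bM,\qquad s=a+b,\qquad\kappa=e^{2s}.
\end{equation}
The min--max principle then gives
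\begin{equation}\label{eq:weyl}
e^{-s}\lambda_i\le\wtd\lambda_i\le e^s\lambda_i .
\end{equation}
Thus the gap stays open if $\kappa<\gamma$. For $\kappa=\gamma$ it can be closed by multiplying one eigenvalue by $\gamma$.

\subsection{Angles in a matrix dependent scalar product}
For $W>0$ and subspaces of equal dimension, $\Theta_W(\cX,\cY)$ is the diagonal matrix of canonical angles in the product $x^*Wy$, and $\theta_W$ is the largest of them. Suppose that $[Z_1\ Z_2]$ is a $W$-orthonormal basis of $\mathbb C^n$ and that $\cY=\Ran(Z_1A+Z_2B)$, with $A$ square and $\dim\cY=\dim\Ran Z_1$. The nonzero sines and tangents of the angles between $\Ran Z_1$ and $\cY$ are the nonzero singular values of
\begin{equation}\label{eq:angles}
B(A^*A+B^*B)^{-1/2}\qquad\text{and}\qquad BA^{-1},
\end{equation}
respectively. The tangents are finite exactly when $A$ is invertible.

The largest angle is a metric, see e.g.\ \cite{MS}. Its sine is the largest $W$-distance from $\cY$ of a $W$-unit vector in $\cX$. Hence
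\begin{equation}\label{eq:change}
c_1W\le W'\le c_2W\qquad\Longrightarrow\qquad\sin\theta_{W'}\le(c_2/c_1)^{1/2}\sin\theta_W .
\end{equation}
In particular $|\theta_{W'}-\theta_W|\to0$, uniformly in the subspaces and the dimension, as $c_2/c_1\to1$.

We will also use the Heinz inequality
\begin{equation}\label{eq:heinz}
\|Z\|^2\le\|AZB^{-1}\|\,\|A^{-1}ZB\|,\qquad A,B>0,
\end{equation}
which is the three lines theorem for $z\mapsto A^zZB^{-z}$.

\section{The main results}

The proof of \eqref{eq:I1} has two preparatory steps.
\begin{enumerate}
\item We enclose certain functions of the perturbed pair between two functions of the unperturbed pair.
\item We construct two such functions whose product separates the two groups of eigenvalues.
\end{enumerate}
After combining them we turn to the $\sin\Theta$ theorem and to optimality.

\subsection{The first step---a two-sided enclosure}
We consider functions
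\begin{equation}\label{eq:cone}
\varphi(\lambda)=\lambda^{1/2}\Big(\frac{c_0}{\lambda}+\sum_k\frac{c_k}{\lambda-p_k}-c_\infty\Big),\qquad c_0,c_k,c_\infty\ge0,\quad p_k>0,
\end{equation}
where the sum is finite.

\begin{lem}\label{lem:encl}
Assume \eqref{eq:scale}. Let $\varphi$ be as in \eqref{eq:cone}, with no $p_k$ in any of the intervals $[e^{-s}\lambda_i,e^s\lambda_i]$. Then $V=X^{-1}\wtd X$ satisfies
\begin{equation}\label{eq:encl}
e^{(b-a)/2}\varphi(e^s\Lambda)\le V\varphi(\wtd\Lambda)V^*\le e^{(a-b)/2}\varphi(e^{-s}\Lambda).
\end{equation}
\end{lem}

\begin{proof}
The assertion is linear in $\varphi$, so we treat each term separately. Let $p$ be one of the $p_k$, or $p=0$, and let $\varphi(\lambda)=\lambda^{1/2}/(\lambda-p)$. We have
\[
A_-:=e^{-a}H-pe^bM\ \le\ \wtd H-p\wtd M\ \le\ e^aH-pe^{-b}M=:A_+ .
\]
The numbers $e^{-s}\lambda_i-p$ and $e^s\lambda_i-p$ are nonzero and have the same sign. So $A_-$ and $A_+$ are invertible and have the same inertia. By the monotonicity of eigenvalues, every Hermitian matrix between them is invertible. Along a segment $A(\tau)$ in this order interval with $A'\ge0$ we have $(A^{-1})'=-A^{-1}A'A^{-1}\le0$. This gives the known antitonicity (cf.\ \cite{HN})
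\[
A_+^{-1}\le(\wtd H-p\wtd M)^{-1}\le A_-^{-1}.
\]
By \eqref{eq:diag} these three matrices are
\[
e^{(b-a)/2}X\varphi(e^s\Lambda)X^*,\qquad\wtd X\varphi(\wtd\Lambda)\wtd X^*,\qquad e^{(a-b)/2}X\varphi(e^{-s}\Lambda)X^*,
\]
and a congruence with $X^{-1}$ gives \eqref{eq:encl}. For $\varphi(\lambda)=-\lambda^{1/2}$ the same congruence is applied to $-e^bM^{-1}\le-\wtd M^{-1}\le-e^{-b}M^{-1}$.
\end{proof}

\subsection{The second step---two rational functions}
Let $\rho>1$, and let $J_k=[u_k,\rho u_k]$, $k=1,\dots,N$, be disjoint intervals in $(0,\infty)$, listed from left to right. The components $B_0,\dots,B_N$ of their complement will be called \emph{bands}. We give the bands the types $1$ and $2$ alternately, starting with either type.

\begin{lem}\label{lem:rat}
There are functions $\varphi_1,\varphi_2$ of the form \eqref{eq:cone}, whose poles $p_k$ are endpoints of the intervals $J_k$, and a number $c>0$ with the following properties.
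\begin{enumerate}
\item $\varphi_1$ is positive on $B_0,B_2,\dots$ and negative on $B_1,B_3,\dots$, and $\varphi_2$ has the opposite signs.
\item $|\varphi_1\varphi_2|\le c/\rho$ on the bands of type $1$, and $|\varphi_1\varphi_2|\ge c$ on the bands of type $2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z_k$ be the endpoint of $J_k$ which borders a band of type $1$, and let $p_k$ be the other endpoint. Put $\varphi_j=\lambda^{1/2}f_j$, where
\[
f_1(\lambda)=\frac1\lambda\,\frac{\prod_{k\text{ odd}}(z_k-\lambda)}{\prod_{k\text{ even}}(p_k-\lambda)},\qquad
f_2(\lambda)=-\frac{\prod_{k\text{ even}}(z_k-\lambda)}{\prod_{k\text{ odd}}(p_k-\lambda)} .
\]
On $B_0$ we have $f_1>0>f_2$, and both functions change sign exactly once on each $J_k$. This proves (1). All poles, including the pole of $f_1$ at $0$, are simple, and the function is positive just to the right of each of them. So all residues are positive. The limit of $f_j$ at infinity is $0$ or $-1$. Hence the partial fraction expansions have the form \eqref{eq:cone}.

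Let $\chi_j=1$ if $B_j$ has type $1$, and $\chi_j=0$ otherwise. The signs $\sigma_k=\chi_{k-1}-\chi_k$ alternate, and
\[
|\varphi_1\varphi_2|(\lambda)=\prod_{k=1}^N\Big|\frac{\lambda-z_k}{\lambda-p_k}\Big|=\prod_{k=1}^N\Big|\frac{\lambda-u_k}{\lambda-\rho u_k}\Big|^{\sigma_k}.
\]
The function
\[
h(y)=\log\frac{1-\rho^{-1}e^{-y}}{1-e^{-y}},\qquad y>0,
\]
is positive and decreasing. The quotient $(\lambda-u_k)/(\lambda-\rho u_k)$ equals $e^{h(y)}$ at $\lambda=\rho u_ke^y$, and it equals $\rho^{-1}e^{-h(y)}$ at $\lambda=u_ke^{-y}$. Let $\lambda\in B_j$, and let $y_k$ be the distance from $\log\lambda$ to $\log J_k$. Since $\sum_{k>j}\sigma_k=\chi_j-\chi_N$, we get
\[
\log|\varphi_1\varphi_2|(\lambda)=\sum_{k\le j}\sigma_kh(y_k)+\sum_{k>j}(-\sigma_k)h(y_k)+(\chi_N-\chi_j)\log\rho .
\]
Both sums alternate, and their terms decrease in modulus as $J_k$ moves away from $B_j$. So each nonempty sum has the sign of its nearest term, that is of $\sigma_j$ or of $-\sigma_{j+1}$. This sign is negative if $B_j$ has type $1$ and positive if it has type $2$. We obtain (2) with $c=\rho^{\chi_N}$.
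\end{proof}

\subsection{The a priori $\tan\Theta$ theorem}

\begin{tm}\label{tm:tan}
Let $(H,M)$ and $(\wtd H,\wtd M)$ be positive definite pairs, and let $I_1,I_2$ be any splitting. If $\kappa<\gamma$, then
\begin{equation}\label{eq:tan}
\tan\theta_{\wtd G}(\cX_j,\wtd\cX_j)\le\Big(\frac\kappa\gamma\Big)^{1/4}<1,\qquad j=1,2.
\end{equation}
\end{tm}

\begin{proof}
By symmetry it suffices to take $j=2$. Assume \eqref{eq:scale} and fix $1<\rho<\gamma/\kappa$. Whenever $i$ and $i+1$ belong to different index sets, we have $\lambda_{i+1}/\lambda_i\ge\gamma$. We can then choose an interval $[u,\rho u]$ inside $(e^s\lambda_i,e^{-s}\lambda_{i+1})$. Call these intervals $J_1,\dots,J_N$, and assign the types so that $[e^{-s}\lambda_i,e^s\lambda_i]$ lies in a band of type $l$ for $i\in I_l$. By \eqref{eq:weyl} this band also contains $\wtd\lambda_i$.

Let $\varphi$ be either of the two functions from Lemma \ref{lem:rat}. Lemma \ref{lem:encl} applies to it, and we compress \eqref{eq:encl} to the indices in $I_1$. If $\varphi$ is positive on the bands of type $1$, we use the lower bound. If it is negative there, we use the upper bound. In both cases
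\[
V_{11}\,|\varphi|(\wtd\Lambda_1)\,V_{11}^*-V_{12}\,|\varphi|(\wtd\Lambda_2)\,V_{12}^*>0 .
\]
Therefore $V_{11}$ is invertible, and $L=V_{11}^{-1}V_{12}$ satisfies
\[
\big\||\varphi_l|(\wtd\Lambda_1)^{-1/2}\,L\,|\varphi_l|(\wtd\Lambda_2)^{1/2}\big\|_2\le1,\qquad l=1,2 .
\]
Apply \eqref{eq:heinz} with $A=|\varphi_2/\varphi_1|(\wtd\Lambda_1)^{1/4}$ and $B=|\varphi_2/\varphi_1|(\wtd\Lambda_2)^{1/4}$. This gives
\[
\big\||\varphi_1\varphi_2|(\wtd\Lambda_1)^{-1/4}\,L\,|\varphi_1\varphi_2|(\wtd\Lambda_2)^{1/4}\big\|_2\le1 .
\]
By Lemma \ref{lem:rat}(2), $\|L\|_2\le(c/\rho)^{1/4}c^{-1/4}=\rho^{-1/4}$.

A vector $\wtd X_1x_1+\wtd X_2x_2$ lies in $\cX_2$ exactly when $V_{11}x_1+V_{12}x_2=0$. So $\cX_2=\Ran(\wtd X_2-\wtd X_1L)$. The basis $\wtd X$ is $\wtd G$-orthonormal, and \eqref{eq:angles} gives $\tan\theta_{\wtd G}(\cX_2,\wtd\cX_2)=\|L\|_2$. Now let $\rho\to\gamma/\kappa$.
\end{proof}

\begin{rem}
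The theorem does not ask for a small perturbation. For instance, $\wtd M$ may be a lumped mass matrix which is only spectrally equivalent to $M$, as long as $\kappa<\gamma$. The two pairs may be exchanged, and then the gap of a computed pair bounds the error in the geometric mean of the exact pair. Also, $\sin\theta_G\le\kappa^{1/4}\sin\theta_{\wtd G}$ by \eqref{eq:mono} and \eqref{eq:change}.
\end{rem}

\begin{rem}
Additive perturbations of a single Hermitian matrix $A$ are a limiting case. Take $M=\wtd M=I$, $H=A+rI$, $\wtd H=H+\delta A$ and let $r\to\infty$. If two parts of the spectrum of $A$ have distance $d$ and $\|\delta A\|_2<d/2$, then \eqref{eq:tan} bounds the Euclidean angle by $\pi/4$. For comparison, integration along a path gives an acute angle for $\|\delta A\|_2<0.4548\,d$, see \cite{Se}. The choice of the scalar product, which is our subject, disappears in this limit.
\end{rem}

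\subsection{A $\sin\Theta$ theorem without spectral dichotomy}
The bound \eqref{eq:tan} is designed for large perturbations. The next one tends to zero with the perturbation. It is the counterpart of the main theorem of \cite{GTV} for arbitrary disjoint spectra.

\begin{tm}\label{tm:sin}
If $\widehat\gamma>1$, then in every unitarily invariant norm
\begin{equation}\label{eq:sin0}
\|\wtd X_2^*\wtd GX_1\|\le\frac{\Psi_H+\Psi_M}{\omega(\widehat\gamma)} .
\end{equation}
Consequently, if $\wtd H\ge c_HH$ and $\wtd M\ge c_MM$ with $c_H,c_M>0$, then
\begin{equation}\label{eq:sin}
\|\sin\Theta_{\wtd G}(\cX_1,\wtd\cX_1)\|\le\frac{1}{(c_Hc_M)^{1/4}}\cdot\frac{\Psi_H+\Psi_M}{\omega(\widehat\gamma)} .
\end{equation}
\end{tm}

\begin{proof}
Let $Y=\wtd X^{-1}X=\wtd X^*\wtd GX$. By \eqref{eq:diag},
\begin{align*}
E&:=\wtd\Lambda^{-1/4}\wtd X^*(\wtd H-H)X\Lambda^{-1/4}=\wtd\Lambda^{1/4}Y\Lambda^{-1/4}-\wtd\Lambda^{-1/4}Y^{-*}\Lambda^{1/4},\\
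F&:=\wtd\Lambda^{1/4}\wtd X^*(\wtd M-M)X\Lambda^{1/4}=\wtd\Lambda^{-1/4}Y\Lambda^{1/4}-\wtd\Lambda^{1/4}Y^{-*}\Lambda^{-1/4}.
\end{align*}
The matrices $H^{1/2}X\Lambda^{-1/4}$ and $M^{1/2}X\Lambda^{1/4}$ are unitary, and so are their perturbed versions. Hence $\|E\|=\Psi_H$ and $\|F\|=\Psi_M$. Put $x_{ij}=\log\wtd\lambda_i-\log\lambda_j$. Eliminating $(Y^{-*})_{ij}$ from the two equations, we find for $i\in I_2$ and $j\in I_1$
\begin{equation}\label{eq:entry}
Y_{ij}=k(x_{ij})E_{ij}+k(-x_{ij})F_{ij},\qquad k(x)=\frac{e^{x/4}}{2\sinh(x/2)} .
\end{equation}
Here $|x_{ij}|\ge\delta:=\log\widehat\gamma$. By Lemmas \ref{lem:four} and \ref{lem:ext} in the Appendix, entrywise multiplication by $k(\pm x_{ij})$ has norm at most $1/(2\sinh(\delta/4))=1/\omega(\widehat\gamma)$. This proves \eqref{eq:sin0}.

Finally $X_1=\wtd X_1Y_{11}+\wtd X_2Y_{21}$, and \eqref{eq:mono} gives
\[
Y_{11}^*Y_{11}+Y_{21}^*Y_{21}=X_1^*\wtd GX_1\ge(c_Hc_M)^{1/2}I .
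\]
So \eqref{eq:sin} follows from \eqref{eq:angles}.
\end{proof}

\subsection{Optimality among all scalar products}
For $W>0$ write $\|Z\|_W=\|W^{1/2}ZW^{-1/2}\|$. Fix $(H,M)$ and a splitting. We call a family $\mathcal F$ of pairs $(\wtd H,\wtd M)$ \emph{balanced} if it is defined by a condition which is symmetric in $\kappa_H$ and $\kappa_M$, possibly together with a condition on $\wtd\Lambda$, and if all its members have gap $\wtd\gamma>1$.

The families $\kappa\le\kappa_0$ with $\kappa_0<\gamma$, and $\kappa_H,\kappa_M\le\kappa_0$ with $\kappa_0^2<\gamma$, are balanced. Up to scalar multiples, which do not affect eigenspaces, the second is the family $\eta_H,\eta_M\le\eta$ with $\kappa_0=(1+\eta)/(1-\eta)$.

\begin{tm}\label{tm:opt}
Let $\mathcal F$ be balanced. For every $W>0$ and every unitarily invariant norm,
\begin{equation}\label{eq:opt1}
\sup_{\mathcal F}\|P-\wtd P\|_G\le\sup_{\mathcal F}\|P-\wtd P\|_W .
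\end{equation}
If $\cX_1$ and $\cX_2$ are $W$-orthogonal, as they are for every energy scalar product, then also
\begin{equation}\label{eq:opt2}
\sup_{\mathcal F}\max_{j=1,2}\|\tan\Theta_G(\cX_j,\wtd\cX_j)\|\le\sup_{\mathcal F}\max_{j=1,2}\|\tan\Theta_W(\cX_j,\wtd\cX_j)\| .
\end{equation}
\end{tm}

\begin{proof}
The statement is invariant under congruence. So we may assume $X=I$, which gives $G=I$, $M=H^{-1}$ and $P=P^*$. To $(\wtd H,\wtd M)\in\mathcal F$ we assign the mirror pair
\[
(H',M')=(\wtd M^{-1},\wtd H^{-1}).
\]
Since $H^{-1}H'=M\wtd M^{-1}$ and $M^{-1}M'=H\wtd H^{-1}$, mirroring exchanges $\kappa_H$ and $\kappa_M$. Since $M'^{-1}H'=(\wtd M^{-1}\wtd H)^*$, it keeps the eigenvalues and replaces $\wtd P$ by $P'=\wtd P^*$. Thus the mirror pair belongs to $\mathcal F$. By \eqref{eq:heinz},
\[
\|P-\wtd P\|^2\le\|W^{1/2}(P-\wtd P)W^{-1/2}\|\,\|W^{-1/2}(P-\wtd P)W^{1/2}\|=\|P-\wtd P\|_W\,\|P-P'\|_W ,
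\]
which proves \eqref{eq:opt1}.

For \eqref{eq:opt2} we have $W=W_1\oplus W_2$, and we may assume that the right-hand side is finite. Then $\wtd\cX_1$ is the graph of a map $K:\cX_1\to\cX_2$. The second eigenspace of the mirror pair is $\wtd\cX_1^\perp$, which is the graph of $-K^*$ over $\cX_2$. By \eqref{eq:angles}, both $\|W_2^{1/2}KW_1^{-1/2}\|$ and $\|W_1^{1/2}K^*W_2^{-1/2}\|$ are bounded by the right-hand side of \eqref{eq:opt2}. By \eqref{eq:heinz}, so is $\|K\|$. The argument for $j=2$ is the same.
\end{proof}

With the two pairs exchanged, the theorem says that $\wtd G$ is optimal when $(\wtd H,\wtd M)$ is fixed and $(H,M)$ ranges over all pairs with $\kappa\le\kappa_0$ and $\gamma\ge\gamma_0>1$. This is the setting of Theorem \ref{tm:tan}. We do not claim exact optimality when the tolerances for $H$ and $M$ are prescribed and different.

\section{Model problems and sharpness}

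\subsection{A two-dimensional model}

\begin{ex}\label{ex:two}
Let $m,y>1$, and let $R$ be the rotation by $\vartheta\in(0,\pi/2)$. Put $I_1=\{2\}$ and
\[
H=\wtd H=I,\qquad M=R\diag(m,1/m)R^*,\qquad\wtd M=\diag(y,1/y).
\]
Then $\gamma=m^2$, the subspace $\cX_1$ is spanned by $(-\sin\vartheta,\cos\vartheta)^T$, and $\wtd\cX_1$ is spanned by $(0,1)^T$. Since $\wtd G=\wtd M^{1/2}$,
\[
t:=\tan\theta_{\wtd G}(\cX_1,\wtd\cX_1)=y^{1/2}\tan\vartheta .
\]
The matrix $\wtd M^{-1}M$ has determinant one, and its trace is
\begin{equation}\label{eq:trace}
\kappa^{1/2}+\kappa^{-1/2}=\Big(\frac my+\frac ym\Big)\cos^2\vartheta+\Big(my+\frac1{my}\Big)\sin^2\vartheta .
\end{equation}

Fix $t<1$ and $y>1$, and let $m\to\infty$. Then
\begin{equation}\label{eq:limit}
\Big(\frac\kappa\gamma\Big)^{1/2}\longrightarrow\frac{\cos^2\vartheta}{y}+y\sin^2\vartheta=\frac{1+yt^2}{y+t^2}<1 .
\end{equation}
As $y\to\infty$ this limit tends to $t^2$. So the right-hand side of \eqref{eq:tan} cannot be replaced by a smaller continuous function of $\kappa/\gamma$.

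Now take $y=m$. Then $\widehat\gamma=\gamma$, and \eqref{eq:trace} becomes $\omega(\kappa)=(m-1/m)\sin\vartheta$. In the spectral norm $\Psi_H=0$ and $\Psi_M=\omega(\kappa)$, while
\begin{equation}\label{eq:low}
t\ge m^{1/2}\sin\vartheta=|\wtd X_2^*\wtd GX_1|=\frac1{1+\gamma^{-1/2}}\cdot\frac{\omega(\kappa)}{\omega(\gamma)} .
\end{equation}
Letting $\vartheta\to0$ and then $m\to\infty$ shows that the constant $1$ in \eqref{eq:sin0} and \eqref{eq:sin} is the best possible.
\end{ex}

\begin{ko}\label{ko:worst}
Let $1\le\kappa_0<\gamma_0$. Let $T$ be the supremum of $\tan\theta_{\wtd G}(\cX_1,\wtd\cX_1)$ over all dimensions, splittings and pairs with $\kappa\le\kappa_0$ and $\gamma\ge\gamma_0$. Then
\[
\frac12\,\frac{\omega(\kappa_0)}{\omega(\gamma_0)}\le T\le4\,\frac{\omega(\kappa_0)}{\omega(\gamma_0)} .
\]
\end{ko}

\begin{proof}
The lower bound is \eqref{eq:low}. For the upper bound assume \eqref{eq:scale}, and put $d=\log\gamma>2s$ and $q=\omega(\kappa)/\omega(\gamma)$. If $s\ge1/2$, then \eqref{eq:tan} gives $\tan\theta_{\wtd G}\le q/(1-e^{-s})\le4q$.

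Let $s<1/2$. The singular values of $H^{-1/2}(H-\wtd H)\wtd H^{-1/2}$ are the numbers $|\mu^{1/2}-\mu^{-1/2}|$, where $\mu$ runs over the eigenvalues of $H^{-1}\wtd H$. The same holds for $M$. So in the spectral norm
\[
\Psi_H+\Psi_M\le2\sinh(a/2)+2\sinh(b/2)\le\omega(\kappa).
\]
Also $\log\widehat\gamma\ge d-s$, and $\tan\theta_{\wtd G}\le\sqrt2\sin\theta_{\wtd G}$ by \eqref{eq:tan}. Hence \eqref{eq:sin} gives
\[
\tan\theta_{\wtd G}\le\sqrt2\,e^{s/4}\frac{\sinh(d/4)}{\sinh((d-s)/4)}\,q\le\sqrt2\,(1+e^{s/2})\,q\le4q .
\]
In the second inequality we used that the quotient is nonincreasing in $d\ge2s$.
\end{proof}

\begin{tm}\label{tm:unique}
Let $w:(0,\infty)\to(0,\infty)$ be any function. Suppose that $\theta_{\wtd G_w}(\cX_1,\wtd\cX_1)\le\pi/4$ for all $2\times2$ pairs and splittings with $\kappa<\gamma$. Then $w(\lambda)=c\lambda^{1/2}$ for a constant $c$.
\end{tm}

\begin{proof}
Let $0<\mu_1<\mu_2$. In Example \ref{ex:two} take $y=(\mu_2/\mu_1)^{1/2}$ and multiply $\wtd H$ by $(\mu_1\mu_2)^{1/2}$. The perturbed eigenvalues become $\mu_1,\mu_2$, and $\wtd G_w$ is a multiple of $\diag(w(\mu_1)/\mu_1,\,w(\mu_2)/\mu_2)$. Therefore
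\[
\tan^2\theta_{\wtd G_w}=t^2\,\frac{w(\mu_1)\mu_1^{-1/2}}{w(\mu_2)\mu_2^{-1/2}} .
\]
By \eqref{eq:limit}, every $t<1$ occurs with $\kappa<\gamma$. So $w(\lambda)\lambda^{-1/2}$ is nondecreasing. Exchanging $H$ and $M$ shows that $w^\flat$ satisfies the same hypothesis, and hence $w(\lambda)\lambda^{-1/2}$ is also nonincreasing.
\end{proof}

\subsection{The mass and energy norms}
Fix $\gamma_0>1$. Let $R_n(\xi,\eta)$ be the supremum of $\theta_M(\cX_1,\wtd\cX_1)$ over all $n\times n$ pairs and splittings with $\gamma\ge\gamma_0$, $\eta_H\le\xi$ and $\eta_M\le\eta$. Let $t_n$ be the norm, with respect to $\|\cdot\|_2$, of the map which keeps the strictly upper triangular part of an $n\times n$ matrix. We use the theorem of Angelos, Cowen and Narayan \cite{ACN} that $t_n/\log n\to1/\pi$.

\begin{tm}\label{tm:log}
Let $\xi_n,\eta_n\ge0$ tend to zero, and let $\eta_n\log n\to\ell\in[0,\infty]$. Then
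\[
\lim_{n\to\infty}R_n(\xi_n,\eta_n)=\min\Big\{\frac\ell\pi,\frac\pi2\Big\}.
\]
In particular the limit is the same when $H$ is not perturbed at all.
\end{tm}

\begin{proof}
\emph{The upper bound.} Join the two pairs by the segment $(H_\tau,M_\tau)$, $0\le\tau\le1$. Suppose that $\eta_H$ and $\eta_M$ are small in terms of $\gamma_0$. Then any two pairs on the segment have mixed gap at least $\gamma_0^{1/2}$. Moreover, for $i\in I_2$ and $j\in I_1$ the corresponding number $x_{ij}$ is negative exactly when $i<j$.

Apply \eqref{eq:entry} to the pairs at $\tau$ and $\tau+h$. For these, $\Psi_H\le h\eta_H/(1-\eta_H)$ and $\Psi_M\le h\eta_M/(1-\eta_M)$ in the spectral norm. The bases $X\Lambda^{1/4}$ and $\wtd X\wtd\Lambda^{1/4}$ are orthonormal for the two mass matrices. The transition matrix between them has the entries
\[
e^{-x_{ij}/4}Y_{ij}=\frac{E_{ij}}{2\sinh(x_{ij}/2)}-\frac{\sgn(x_{ij})F_{ij}}{e^{|x_{ij}|}-1}+\mathbf 1_{i<j}F_{ij},\qquad i\in I_2,\ j\in I_1 .
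\]
The first two multipliers extend from $|x|\ge\frac12\log\gamma_0$ to functions in the Sobolev space $H^1(\R)$. By Lemma \ref{lem:four} their norms are bounded by a constant $C=C(\gamma_0)$. The last term is a submatrix of the strictly upper triangular part of $F$. By \eqref{eq:angles}, the sine of the largest angle for this step, taken in $M_{\tau+h}$, is at most
\[
(1+O(h))\big(C\Psi_H+(C+t_n)\Psi_M\big).
\]
We pass to the $M$-product by \eqref{eq:change}, add the angles, and let $h\to0$. The result is
\begin{equation}\label{eq:upper}
\theta_M(\cX_1,\wtd\cX_1)\le\Big(\frac{1+\eta_M}{1-\eta_M}\Big)^{1/2}\Big(\frac{C\eta_H}{1-\eta_H}+\frac{(C+t_n)\eta_M}{1-\eta_M}\Big).
\end{equation}
Hence $\limsup R_n\le\min\{\ell/\pi,\pi/2\}$.

\emph{The lower bound.} Let $m=\lfloor n/\log n\rfloor$ and
\[
g(z)=\frac{4\mathrm i}\pi\sum_{k<m,\ k\text{ odd}}\Big(1-\frac km\Big)\frac{z^k}k .
\]
The function $\re g(e^{\mathrm i\phi})$ is a Fej\'er mean of $-\sgn\sin\phi$, so $|\re g|\le1$ on the closed unit disc. Also $g(1)=\mathrm iL_n$ with $L_n=(2/\pi+o(1))\log n$.

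Let $N$ be the shift $Ne_j=e_{j-1}$, $Ne_1=0$. For $0<r\le1$, the Hermitian part of $g(rN)$ is a finite Toeplitz matrix whose symbol is bounded by one. Therefore
\begin{equation}\label{eq:exp}
\|\exp(\tau g(rN))\|_2\le e^{|\tau|},\qquad\tau\in\R .
\end{equation}
Put $\varepsilon=\min\{\frac12\log(1+\eta_n),\,\pi/(2L_n)\}$ and $\vartheta=\varepsilon L_n$, so that $\vartheta\to\min\{\ell/\pi,\pi/2\}$. Let $I_1$ consist of the odd indices, and define
\begin{gather*}
S=\exp(\varepsilon g(N)),\qquad H=\diag(\gamma_0,\gamma_0^2,\dots,\gamma_0^n),\qquad M=I,\\
\widehat H=S^{-*}HS^{-1},\qquad\wtd M=S^{-*}S^{-1}.
\end{gather*}
We have $H^{1/2}NH^{-1/2}=\gamma_0^{-1/2}N$. So \eqref{eq:exp} gives
\[
e^{-2\varepsilon}M\le\wtd M\le e^{2\varepsilon}M,\qquad e^{-2\varepsilon}H\le\widehat H\le e^{2\varepsilon}H .
\]
In particular $\eta_M\le\eta_n$. The pair $(\widehat H,\wtd M)$ has the same eigenvalues as $(H,M)$, and its first eigenspace is $S\cX_1$.

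Let $v=n^{-1/2}(1,\dots,1)^T$ and $J=\diag(1,-1,1,\dots)$. We have $\|N^kv-v\|_2=(k/n)^{1/2}$, and the coefficients of $g/\mathrm i$ are nonnegative. So
\[
\|\varepsilon g(N)v-\mathrm i\vartheta v\|_2\le\vartheta\,(m/n)^{1/2}\to0 .
\]
Duhamel's formula and \eqref{eq:exp} now give $S^{\pm1}v=e^{\pm\mathrm i\vartheta}v+o(1)$. Since $g$ is odd, $SJ=JS^{-1}$, and thus
\[
S(v+Jv)=(v+Jv)\cos\vartheta+\mathrm i(v-Jv)\sin\vartheta+o(1).
\]
Here $v+Jv\in\cX_1$ and $v-Jv\in\cX_2$, and both norms tend to $\sqrt2$. It follows that $\theta_M(\cX_1,S\cX_1)\ge\vartheta-o(1)$.

Finally we replace $\widehat H$ by $H$ and keep the mass matrix $\wtd M$. By \eqref{eq:upper}, applied with an unperturbed mass matrix, and by \eqref{eq:change}, this moves the eigenspace by an angle $O(\varepsilon)=o(1)$. So the perturbed pair $(H,\wtd M)$ gives the lower bound.
\end{proof}

\begin{ko}\label{ko:fail}
For every $\gamma_0>1$ and $\varepsilon>0$ there are two pairs and a splitting with $\gamma\ge\gamma_0$ and $\eta_H,\eta_M\le\varepsilon$ such that
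\[
\theta_{\alpha H+\beta M}(\cX_1,\wtd\cX_1)>\frac\pi2-\varepsilon\qquad\text{for all }\alpha,\beta\ge0,\ \alpha+\beta>0 .
\]
The same can be achieved with $\alpha\wtd H+\beta\wtd M$ in place of $\alpha H+\beta M$.
\end{ko}

\begin{proof}
Theorem \ref{tm:log} provides $(H_0,M_0)$ and $(H_0,\wtd M_0)$ with gap at least $\gamma_0$, an arbitrarily small perturbation, and $\theta_{M_0}>\pi/2-\varepsilon/2$. For large $r$ put
\[
H=r^{-1}H_0\oplus rM_0,\quad M=M_0\oplus H_0,\qquad\wtd H=r^{-1}H_0\oplus r\wtd M_0,\quad\wtd M=\wtd M_0\oplus H_0 .
\]
The spectra of the two summands are far apart. We split each of them so as to obtain the eigenspaces of the original example.

If $\alpha\le\beta$, the first block of $\alpha H+\beta M$ is a multiple of $M_0+O(1/r)$. If $\alpha\ge\beta$, this is true of the second block. The error is uniform in $\alpha$ and $\beta$, and the largest angle of a direct sum is the larger of the two angles. Both assertions now follow from \eqref{eq:change}.
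\end{proof}

Taking $D=\wtd M^{-1/2}$ in the example of Theorem \ref{tm:log} shows the same for multiplicative perturbations $H\mapsto D^*HD$ of a single matrix. For interlaced spectra, a small $\|D-I\|_2$ and a fixed relative gap give no dimension-free control of the largest Euclidean angle.

\subsection{Energy norms which admit a $\sin\Theta$ theorem}
The next class of weights contains $\alpha\lambda+\beta$, the powers $\lambda^t$ with $0\le t\le1$, and all operator means in the sense of \cite{KA}. Condition (a) below is the quasi-power condition known from interpolation theory.

\begin{tm}\label{tm:class}
Let $w>0$, and let $w(\lambda)$ and $\lambda/w(\lambda)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(a)] There is $R>1$ such that $2\le w(R\lambda)/w(\lambda)\le R/2$ for all $\lambda>0$.
\item[(b)] For each $\gamma_0>1$ there is $C$, independent of the dimension and of the unitarily invariant norm, such that
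\[
\|\sin\Theta_{\wtd G_w}(\cX_1,\wtd\cX_1)\|\le C(\Psi_H+\Psi_M)
\]
whenever $\widehat\gamma\ge\gamma_0$ and $\eta_H,\eta_M\le1/2$.
\item[(c)] There are $\gamma_0>1$, $\eta>0$ and $\theta_0<\pi/2$ such that $\theta_{\wtd G_w}(\cX_1,\wtd\cX_1)\le\theta_0$ in all dimensions whenever $\gamma\ge\gamma_0$ and $\eta_H,\eta_M\le\eta$.
\end{enumerate}
\end{tm}

\begin{proof}
(a)$\Rightarrow$(b). The constants below depend only on $w$ and $\gamma_0$. Let $v(\lambda)=w(\lambda)^{1/2}\lambda^{-1/4}$ and $\varepsilon=\log2/\log R$. Iterating (a) and using the monotonicity assumptions, we get
\begin{equation}\label{eq:v}
v(\mu)/v(\lambda)\le C\exp\big((\tfrac14-\tfrac\varepsilon2)|\log(\mu/\lambda)|\big),\qquad\lambda,\mu>0 .
\end{equation}
The bases $Xv(\Lambda)^{-1}$ and $\wtd Xv(\wtd\Lambda)^{-1}$ are orthonormal for $G_w$ and $\wtd G_w$. By \eqref{eq:angles} it suffices to bound $v(\wtd\Lambda_2)Y_{21}v(\Lambda_1)^{-1}$ and to show that $\wtd G_w\ge cG_w$.

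Put $\wtd n_i=\lfloor\log\wtd\lambda_i\rfloor$ and $n_j=\lfloor\log\lambda_j\rfloor$. For $r\in\mathbb Z$, let $Y^{(r)}$ keep the entries of $Y_{21}$ with $\wtd n_i-n_j=r$. Keeping these entries is a pinching, so it does not increase the norm. On them $|x_{ij}-r|<1$. Thus in \eqref{eq:entry} we may multiply the extension of $k(\pm x)$ from Lemma \ref{lem:ext} by a translate of a fixed smooth cutoff, centered at $r$. The product has $H^1$-norm $O(e^{-|r|/4})$, and Lemma \ref{lem:four} gives
\[
\|Y^{(r)}\|\le Ce^{-|r|/4}(\Psi_H+\Psi_M).
\]
On the same entries,
\[
\frac{v(\wtd\lambda_i)}{v(\lambda_j)}=\frac{v(\wtd\lambda_i)}{v(e^{\wtd n_i-r})}\cdot\frac{v(e^{n_j})}{v(\lambda_j)} .
\]
The first factor depends only on $i$ and the second only on $j$. So \eqref{eq:v} yields
\[
\|v(\wtd\Lambda_2)Y^{(r)}v(\Lambda_1)^{-1}\|\le Ce^{-\varepsilon|r|/2}(\Psi_H+\Psi_M),
\]
and we sum over $r$.

Next, (a) shows by summing two geometric series that $w$ is comparable to
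\[
w_1(\lambda)=\sum_{j\in\mathbb Z}w(R^j)\frac{\lambda}{\lambda+R^j},\qquad\text{for which}\qquad G_{w_1}=\sum_{j\in\mathbb Z}w(R^j)(M^{-1}+R^jH^{-1})^{-1}.
\]
The last expression is monotone and homogeneous in $(H,M)$. Hence $\wtd G_{w_1}\ge\frac12G_{w_1}$, and so $\wtd G_w\ge cG_w$.

(b)$\Rightarrow$(c). For small $\eta$ we have $\widehat\gamma\ge\gamma_0^{1/2}$, and $\Psi_H+\Psi_M=O(\eta)$ in the spectral norm.

(c)$\Rightarrow$(a). Suppose that (a) fails. Replacing $w$ by $w^\flat$ if necessary, we find arbitrarily long intervals $[\lambda,R\lambda]$ on which $w$ varies by less than a factor $2$. By Theorem \ref{tm:log} and \eqref{eq:change}, there are pairs with $\gamma\ge\gamma_0$ and $\eta_H,\eta_M\le\eta$ for which $\theta_{\wtd M}$ is as close to $\pi/2$ as we wish. Multiply $H$ and $\wtd H$ by a common factor so that the perturbed spectrum lies in one of these intervals. The matrices $\wtd G_w$ and $\wtd M$ are both diagonal in the basis $\wtd X$, so \eqref{eq:angles} gives $\tan\theta_{\wtd G_w}\ge2^{-1/2}\tan\theta_{\wtd M}$. This contradicts (c).
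\end{proof}

Thus $w(\lambda)=\lambda^t$ admits a dimension-free $\sin\Theta$ theorem exactly for $0<t<1$, and no weight $\alpha\lambda+\beta$ does.

\appendix
\section{Two multiplier estimates}

For $\psi\in H^1(\R)$ and $c>0$ put
\[
N_c(\psi)^2=\frac12\int_\R\big(c|\psi|^2+c^{-1}|\psi'|^2\big)\,dx .
\]
The first lemma combines the method of \cite{BDM} with the Carlson--Beurling inequality.

\begin{lem}\label{lem:four}
For real numbers $x_i,y_j$, any matrix $E$ and any unitarily invariant norm,
\[
\|[\psi(x_i-y_j)E_{ij}]\|\le N_c(\psi)\|E\| .
\]
\end{lem}

\begin{proof}
Write $\psi(x)=\int e^{\mathrm ix\tau}h(\tau)\,d\tau$. The matrix on the left is
\[
\int\diag(e^{\mathrm i\tau x_i})\,E\,\diag(e^{-\mathrm i\tau y_j})\,h(\tau)\,d\tau ,
\]
so its norm is at most $\|E\|\int|h|$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Big(\int|h|\Big)^2\le\int\frac{d\tau}{c+\tau^2/c}\int(c+\tau^2/c)|h|^2\,d\tau=N_c(\psi)^2 .\qedhere
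\]
\end{proof}

\begin{lem}\label{lem:ext}
Let $\delta>0$. The function $k(x)=e^{x/4}/(2\sinh(x/2))$, $|x|\ge\delta$, has a Lipschitz extension $\psi\in H^1(\R)$ with $N_c(\psi)\le1/(2\sinh(\delta/4))$ for a suitable $c>0$.
\end{lem}

\begin{proof}
We have $k=(f+g)/2$, where $f=1/(2\sinh(x/4))$ is odd and $g=1/(2\cosh(x/4))$ is even. Put $u=\delta/4$, $\tau=\tanh u$ and $c=1/(4\tau)$. Then $f(\delta)^2=(1-\tau^2)/(4\tau^2)$ and $g(\delta)=\tau f(\delta)$.

On $[-\delta,\delta]$ continue $f$ by $f(\delta)\sinh(cx)/\sinh(c\delta)$ and $g$ by $g(\delta)\cosh(cx)/\cosh(c\delta)$, and let $\psi=(f+g)/2$. By parity,
\[
4N_c(\psi)^2=\int_0^\infty\big(c(f^2+g^2)+c^{-1}(f'^2+g'^2)\big)\,dx .
\]
Let $y=\tanh(c\delta)$. The integral over $[0,\delta]$ equals $f(\delta)^2(y^{-1}+\tau^2y)$. On the rest of the half-line,
\begin{align*}
c\int_\delta^\infty(f^2+g^2)\,dx&=c\,(\tau^{-1}-\tau)=f(\delta)^2,\\
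c^{-1}\int_\delta^\infty(f'^2+g'^2)\,dx&=\frac{\tau^{-3}-\tau^3}{48c}=f(\delta)^2\,\frac{1+\tau^2+\tau^4}3\le f(\delta)^2 .
\end{align*}
Since $c\delta=u\coth u\ge\max\{u,1\}$, we have $y\ge\tau$ and $y\ge\tanh1>3/4$. Therefore $y^{-1}+\tau^2y\le y^{-1}+y^3\le2$, because the last function is convex and is at most $2$ at $y=3/4$ and $y=1$. Altogether $N_c(\psi)\le f(\delta)$.
\end{proof}

\end{document}
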